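# Node Weighted Network Upgrades Within ln Δ + O(1) of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Upgrading a node of a network multiplies the delay of every incident edge by a fixed factor $x<1$. The upgrading Bottleneck Spanning Tree Problem asks for a cheapest set of upgrades after which the edges of delay at most $\delta$ connect the network. Krumke, Noltemeier, Marathe and Ravi approximated this problem within $2\ln n$ on $n$-node graphs. Algorithms for node weighted Steiner trees lower the ratio to about $1.35\ln n$.

We give a deterministic polynomial time algorithm with performance guarantee $H(\Delta-1)+1<\ln\Delta+1.58$ for arbitrary nonnegative costs. Here $\Delta$ is the maximum degree and $H$ denotes the harmonic numbers. The guarantee is optimal up to an additive $O(\ln\ln\Delta)$ unless $\mathsf P=\mathsf{NP}$. For fixed $\Delta$ and $\varepsilon>0$ we improve it to $H(\Delta)+\varepsilon$, and for all $\Delta$ we obtain $\ln\Delta+2+\varepsilon$ in near-linear time. When the total delay of the tree is bounded instead, we obtain $\ln\Delta+\ln\ln\Delta+O(1)$ without exceeding the bound.

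## 1 Introduction

Faster equipment at one node of a communication network speeds up all the connections of that node. A single purchase may therefore repair many slow connections, while a very slow connection may need a purchase at both ends. Paik and Sahni [11] introduced this model. Krumke, Noltemeier, Marathe and Ravi [7] asked for the cheapest way of obtaining a spanning tree with no slow edge, and their main theorem is a performance guarantee of $2\ln n$.

The first of the two effects makes the problem at least as hard as Set Cover. The second seems to make it harder, since the benefit of upgrading a node can increase when other nodes are upgraded. We show that it costs at most an additive constant. On graphs of maximum degree $\Delta$, the problem contains weighted Set Cover with sets of size $\Delta-1$, for which the classical greedy ratio is $H(\Delta-1)$ [2]. We achieve this ratio plus one.

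Section 2 defines the problems and states the results. Section 3 proves the main theorem, Section 4 sharpens it for bounded degree, and Section 5 gives the lower bound. The near-linear time algorithm and the total delay problem are treated in the appendix.

## 2 Our Contributions

### 2.1 Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, $m$ edges and maximum degree $\Delta\geq 2$. Each node $v$ has a cost $c(v)\ge0$, and $c(W)$ denotes the total cost of $W\subseteq V$. Each edge $e$ has a delay $d(e)\ge 0$, which becomes $x^id(e)$ when $i$ of its endpoints are upgraded, where $0<x<1$. We write $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$.

**Definition 2.1** Given a bound $\delta$, a set $W\subseteq V$ is *feasible* if, once $W$ is upgraded, the edges of delay at most $\delta$ connect $V$. The upgrading Bottleneck Spanning Tree Problem (BSTP) asks for a feasible set of minimum cost. UBSTP is the case of unit costs.

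**Definition 2.2** In the Total Delay Spanning Tree Problem (TSTP), an edge $e$ has delay $d_i(e)$ when $i$ of its endpoints are upgraded, where $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. A set is feasible if its upgrade yields a spanning tree of total delay at most a given bound $D$. All numbers, including the costs, are integers given in binary.

Feasibility can be tested by upgrading every node, so we consider only feasible instances. We denote an optimal set by $V^*$ and its cost by OPT. Upgrading all nodes of cost zero detects the case $\mathrm{OPT}=0$, so we assume $\mathrm{OPT}>0$.

### 2.2 Summary of Results

Our main result is the following.

**Theorem 2.3** BSTP has a deterministic polynomial time approximation algorithm with performance guarantee $H(\Delta-1)+1<\ln\Delta+1.58$.

Little room for improvement remains.

**Theorem 2.4** There is a constant $C$ such that, for every sufficiently large $\Delta$, it is NP-hard to approximate UBSTP within $\ln\Delta-C\ln\ln\Delta$ on graphs of maximum degree at most $\Delta$.

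Table 1 lists these and our other results. All the algorithms are deterministic and allow arbitrary nonnegative costs.

| Problem | Guarantee | Time | Theorem |
|---|---|---|---|
| BSTP | $H(\Delta-1)+1$ | polynomial | 2.3 |
| BSTP | $H(\Delta)+\varepsilon$ | polynomial for fixed $\Delta,\varepsilon$ | 4.1 |
| BSTP | $\ln\Delta+2+\varepsilon$ | $O(\varepsilon^{-1}m\log n\log^2\Delta)$ | A.2 |
| TSTP | $\ln\Delta+\ln(2\log_2\Delta+4)+7$ | polynomial | B.1 |
| UBSTP | NP-hard within $\ln\Delta-C\ln\ln\Delta$ for large $\Delta$ | | 2.4 |

Table 1: Overview of the results.

### 2.3 Related Work

The $2\ln n$ algorithm of [7] (see also [8]) merges clusters greedily, following Klein and Ravi [5]. For unit costs, [7] also gives the guarantee $4(2+\ln\Delta)$. If no edge needs both endpoints upgraded, BSTP is a submodular covering problem, and Wolsey's theorem [17] gives $H(\Delta)$.

BSTP reduces to the node weighted Steiner tree problem. Give each node $v$ a terminal copy of cost zero and an adjacent "upgraded" copy of cost $c(v)$. Join copies of adjacent nodes whenever the corresponding upgrades make the edge fast enough. The algorithm of Guha and Khuller [3] then yields the asymptotic guarantee $(1.35+\varepsilon)\ln n$, the best published bound we know for general costs. For TSTP, Krumke et al. [9] obtained $O(\log n)$ when the difference between the largest and smallest delay is polynomially bounded.

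Our main algorithm is a local search on Rosenthal's potential [13]. Gupta, Lee and Li [4] used this potential for Set Cover, building on work of Traub and Zenklusen [15] on Steiner trees and tree augmentation. Our contribution is to carry out the search through spanning tree computations and to account for edges that need two upgrades.

Appendix A adapts Zelikovsky's relative greedy method [18], which Nutov and Shalom [10] applied to activation edge covers, and uses decreasing thresholds as in [1]. Appendix B uses a sum of truncated objectives as in [6], and the Lagrangian rounding of Ravi and Goemans [12].

## 3 An Approximation Algorithm for BSTP

A *link* is a pair $\ell=(e,U)$, where $e$ is an edge, $U$ is a set of endpoints of $e$, and $x^{|U|}d(e)\le\delta$. The link joins the endpoints of $e$ and *requires* the nodes of $R(\ell):=U$. From now on, a *tree* is a spanning tree of the multigraph of links. A tree uses at most one link of each edge.

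For a set $P$ of links, let $R(P)$ be the set of nodes they require, and let $k_P(v)$ be the number of links in $P$ that require $v$. A set $W$ is feasible exactly when $R(T)\subseteq W$ for some tree $T$. We fix a tree $T^*$ with $R(T^*)=V^*$, discarding unneeded nodes of cost zero from $V^*$. For nonnegative link weights $w$, let $\mathrm{mst}(w)$ be the minimum weight of a tree.

### Overview

The algorithm maintains a tree $T$ and decreases its potential, where
$$\Phi(P):=\sum_{v\in V}c(v)H(k_P(v)).$$
It finds better trees by splitting the cost of each node among the links that require it. A *level vector* $j$ assigns a positive integer $j_v$ to each node. It defines link weights and a fee by
$$w^j(\ell):=\sum_{v\in R(\ell)}\frac{c(v)}{j_v},\qquad \mathrm{fee}(j):=\sum_{v\in V}c(v)\bigl(H(j_v)-1\bigr).$$
The level vector $j(T)$ of a tree $T$ has entries $\max\{1,k_T(v)\}$. In each iteration the algorithm changes one level and recomputes a minimum spanning tree.

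> **Level-Search**
>
> 1. Let $T$ be a minimum weight tree for the level vector $(1,\dots,1)$.
> 2. For every node $v$ and every $i\in\{1,\dots,\deg(v)\}$, obtain $j'$ from $j(T)$ by setting the level of $v$ to $i$, and compute a minimum weight tree for $w^{j'}$. Call these trees the *candidates*.
> 3. If a candidate $T'$ satisfies $\Phi(T')<\Phi(T)-c(R(T))/(2n^3)$, set $T:=T'$ and go to Step 2.
> 4. Output $R(T)$.

Figure 1: The algorithm for BSTP.

The output is feasible because $T$ is a tree. Its analysis starts from two lemmas.

**Lemma 3.1** Every tree $T$ and every level vector $j$ satisfy $\Phi(T)\le\mathrm{fee}(j)+w^j(T)$. If $j=j(T)$, then equality holds and $w^j(T)=c(R(T))$.

**Proof:** For integers $i\ge1$ and $k\ge0$ we have
$$H(k)\le H(i)-1+k/i.$$
Indeed, the terms of the harmonic series after the $i$-th are at most $1/i$, and the terms up to the $i$-th are at least $1/i$. Equality holds when $i=\max\{1,k\}$. Take $i=j_v$ and $k=k_T(v)$, multiply by $c(v)$, and sum over $v$. For $j=j(T)$, each $v\in R(T)$ contributes $c(v)/k_T(v)$ to each of $k_T(v)$ links, which gives the last claim. □

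The second lemma is a form of the well-known supermodularity of minimum spanning tree weight.

**Lemma 3.2** Let $w,w_1,\dots,w_r$ be nonnegative weights on a connected multigraph, with $w_i\le w$ for all $i$. Let $w'=\min_i w_i$, taken pointwise. Then
$$\mathrm{mst}(w)-\mathrm{mst}(w')\le\sum_{i=1}^r\bigl(\mathrm{mst}(w)-\mathrm{mst}(w_i)\bigr).$$

**Proof:** Let $E_\theta(w)$ be the set of links of weight at most $\theta$, and let $\kappa_\theta(w)$ be the number of components of $(V,E_\theta(w))$. By Kruskal's algorithm, a minimum tree has exactly $\kappa_\theta(w)-1$ links heavier than $\theta$. Hence $\mathrm{mst}(w)=\int_0^\infty(\kappa_\theta(w)-1)\,d\theta$.

Fix $\theta$ and contract the components of $E_\theta(w)$. In the contracted graph, a largest forest within $E_\theta(w_i)$ has $\kappa_\theta(w)-\kappa_\theta(w_i)$ links, and likewise for $w'$. Since $E_\theta(w')=\bigcup_iE_\theta(w_i)$, a forest within $E_\theta(w')$ splits into forests within the sets $E_\theta(w_i)$. Thus
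$$\kappa_\theta(w)-\kappa_\theta(w')\le\sum_i\bigl(\kappa_\theta(w)-\kappa_\theta(w_i)\bigr).$$
Integrating over $\theta$ proves the lemma. □

### Claw Decompositions

Put $\rho:=H(\Delta-1)+1$. The claws in [7] are node-disjoint. Ours partition the links and may share nodes.

**Definition 3.3** A *decomposition* of $T^*$ is a family of disjoint nonempty sets $P_1,\dots,P_r\subseteq T^*$ that together contain every link of $T^*$ with $R(\ell)\ne\emptyset$. A set $P_i$ is a *claw* if $k_{P_i}(v)\ge2$ for at most one node $v$.

Note that $1\le r\le n$, since $\mathrm{OPT}>0$.

**Lemma 3.4** $T^*$ has a decomposition into claws with
$$\sum_i\Phi(P_i)\le\Bigl(\rho-\frac1{2n}\Bigr)\mathrm{OPT}.$$

**Proof:** Root $T^*$ at a most expensive node $z$ of $V^*$. For a link with $R(\ell)\neq\emptyset$, call the required node nearest to the root its *center*. Call the other required node, if there is one, its *finger*. Let $P_v$ consist of the links with center $v$. A node other than $v$ is required by at most one of them, so the nonempty sets $P_v$ form a decomposition into claws.

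A node $u\in V^*$ can be the finger only of the link to its parent. If it is a finger, then $|P_u|\le\Delta-1$, and its contribution to $\sum_v\Phi(P_v)$ is at most
$$c(u)\bigl(H(\Delta-1)+1\bigr)=\rho\, c(u).$$
Otherwise its contribution is at most $H(\Delta)c(u)\le(\rho-\frac12)c(u)$. The root is not a finger, and $c(z)\ge\mathrm{OPT}/n$. Summing over $V^*$ proves the lemma. □

### An Averaging Lemma

**Lemma 3.5** Let $T$ be a tree, let $j=j(T)$, and let $P_1,\dots,P_r$ be any decomposition of $T^*$. Define level vectors $j^i$ by $j^i_v:=\max\{j_v,k_{P_i}(v)\}$, and let $T_i$ be any minimum weight tree for $w^{j^i}$. Then
$$\sum_{i=1}^r\bigl(\Phi(T)-\Phi(T_i)\bigr)\ \ge\ c(R(T))-\sum_{i=1}^r\Phi(P_i).$$

**Proof:** Write $w=w^j$, $w_i=w^{j^i}$ and $c_i=c(R(P_i))$. Only nodes of $R(P_i)$ change their level between $j$ and $j^i$. For such a node,
$$H(j_v^i)-H(j_v)\le H(k_{P_i}(v))-1,$$
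because $H(j_v)\ge1$. Therefore $\mathrm{fee}(j^i)-\mathrm{fee}(j)\le\Phi(P_i)-c_i$. Lemma 3.1, applied with equality to $T$ and as an inequality to $T_i$, gives
$$\Phi(T)-\Phi(T_i)\ \ge\ w(T)-\mathrm{mst}(w_i)+c_i-\Phi(P_i).\tag{1}$$

Since $j^i_v\ge k_{P_i}(v)$, we have $w_i(P_i)\le c_i$. The links of $T^*$ outside the decomposition have weight zero. Hence $w':=\min_iw_i$ satisfies
$$\mathrm{mst}(w')\le w'(T^*)\le\sum_ic_i.$$
We also have $w_i\le w$, $w(T)\ge\mathrm{mst}(w)$ and $r\ge1$. Using Lemma 3.2 in the second step,
$$\begin{aligned}\sum_i\bigl(w(T)-\mathrm{mst}(w_i)\bigr)&\ge w(T)-\mathrm{mst}(w)+\sum_i\bigl(\mathrm{mst}(w)-\mathrm{mst}(w_i)\bigr)\\&\ge w(T)-\mathrm{mst}(w')\ \ge\ w(T)-\sum_ic_i.\end{aligned}\tag{2}$$
Now sum (1) over $i$, insert (2), and use $w(T)=c(R(T))$. □

### A Potential Function Argument

We can now prove Theorem 2.3. Let $T$ be the final tree, and take the decomposition of Lemma 3.4. Since $P_i$ is a claw, $j^i$ differs from $j(T)$ in at most one entry, and $j_v^i\le\deg(v)$ for all $v$. We may therefore take each $T_i$ in Lemma 3.5 to be a candidate of the last iteration.

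None of these candidates passed the test in Step 3. The left side in Lemma 3.5 is thus at most $c(R(T))/(2n^2)$, and so
$$\Bigl(1-\frac1{2n^2}\Bigr)c(R(T))\ \le\ \sum_i\Phi(P_i).\tag{3}$$
By Lemma 3.4 and $\rho\le n$, the right side is at most $(1-\frac1{2n^2})\rho\,\mathrm{OPT}$. Hence $c(R(T))\le\rho\,\mathrm{OPT}$. The numerical bound follows from $H(\Delta-1)<\ln\Delta+\gamma$, where $\gamma<0.58$ is Euler's constant.

It remains to bound the running time. With all levels equal to one, the fee is zero and $T^*$ has weight at most $\Delta\,\mathrm{OPT}$. By Lemma 3.1, the initial potential is at most $\Delta\,\mathrm{OPT}$. Every tree satisfies
$$\mathrm{OPT}\le c(R(T))\le\Phi(T)\le H(\Delta)\,c(R(T)).$$
Each improvement therefore multiplies the potential by at most $1-1/(2n^3H(\Delta))$, and there are $O(n^3\log^2\Delta)$ iterations. An iteration computes $2m$ minimum spanning trees. This proves Theorem 2.3. □

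**Remark 3.6** The proof of the guarantee uses $\Delta$ only as an upper bound, at least 2, on the numbers $k_{T^*}(v)$. Suppose the edges of original delay at most $\delta$ form $q\ge3$ components. We can choose $T^*$ to contain a spanning forest of these edges, so that only $q-1$ of its links require any node. The same algorithm therefore has guarantee $H(\min\{\Delta,q-1\}-1)+1$.

## 4 Bounded-Degree Graphs

The additive 1 in Theorem 2.3 is paid by nodes that are the center of one claw and a finger of another. For bounded degree, larger moves make such nodes rare.

**Theorem 4.1** For fixed $\Delta$ and $\varepsilon>0$, BSTP on graphs of maximum degree at most $\Delta$ can be approximated within $H(\Delta)+\varepsilon$ in polynomial time.

**Proof:** Let $h=\lceil2/\varepsilon\rceil$. In Step 2 of Level-Search, try all vectors in $\{1,\dots,\Delta\}^V$ that differ from $j(T)$ in at most $\Delta^h$ entries. There are polynomially many, and the bound on the number of iterations is unchanged.

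Root $T^*$ anywhere. For $s\in\{0,\dots,h-1\}$, *mark* the non-root nodes whose depth is congruent to $s$ modulo $h$. Choose $s$ so that the marked nodes of $V^*$ cost at most $\mathrm{OPT}/h$. Assign each link to the nearest ancestor of its upper endpoint, that endpoint included, which is marked or is the root. Links assigned to the same node form one part of a decomposition.

The links of a part have at most $1+\Delta+\dots+\Delta^{h-1}\le\Delta^h$ upper endpoints. Only these nodes can be required twice within the part. The trees $T_i$ of Lemma 3.5 can therefore be taken among the candidates, and (3) holds again.

All links at an unmarked node $u$ lie in one part, so $u$ contributes at most $H(\Delta)c(u)$ to $\sum_i\Phi(P_i)$. At a marked node only the parent link lies in a different part, so the contribution is at most $(H(\Delta)+1)c(u)$. Consequently,
$$\sum_i\Phi(P_i)\le\bigl(H(\Delta)+\varepsilon/2\bigr)\mathrm{OPT}.$$
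Inequality (3) now gives the theorem once $n$ exceeds a constant depending on $\Delta$ and $\varepsilon$. Smaller instances are solved by enumeration. □

## 5 Hardness Results

We modify the Set Cover reduction of [7] so that it keeps all degrees small.

**Lemma 5.1** For $\Delta\ge3$, weighted Set Cover with sets of size at most $\Delta-1$ reduces to BSTP with maximum degree at most $\Delta$. The reduction preserves the optimum, approximation ratios and unit costs.

**Proof:** Let $S_1,\dots,S_t$ be the sets, and assume that they cover the ground set. For each $i$, create nodes $s_i$ and $r_i$, and a node $(a,i)$ for every $a\in S_i$. Give all of them the cost of $S_i$.

The following edges have delay $\delta>0$: the path $r_1,\dots,r_t$, the edges $r_is_i$, and, for each element $a$, a path through all the nodes $(a,i)$. Finally, join $s_i$ to each $(a,i)$ by an edge of delay $\delta/x$. The nodes $s_i$ have degree at most $\Delta$, and all others have degree at most 3.

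Given a cover, upgrading its nodes $s_i$ connects the graph at the same cost. Conversely, a feasible set must contain, for each element $a$, an endpoint of some edge joining $s_i$ to $(a,i)$. Select $S_i$ whenever $s_i$ or some $(a,i)$ is upgraded. This gives a cover of no greater cost. □

We use the following result of Trevisan [16].

**Theorem 5.2** There is a constant $C'$ such that, for all sufficiently large $k$, unit cost Set Cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-C'\ln\ln k$.

Theorem 2.4 follows from Lemma 5.1 and Theorem 5.2 with $k=\Delta-1$.

## Appendix

## A A Near-Linear Time Algorithm

We now buy nodes irrevocably. Once a set $W$ has been bought, each link is excused from paying for one of its required nodes in $W$:
$$p_W(\ell):=c(R(\ell))-\max\{c(v):v\in R(\ell)\cap W\},$$
where the maximum of the empty set is zero. Excusing only one node is what gives diminishing returns.

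For every tree $T$,
$$c(W\cup R(T))\le c(W)+p_W(T).\tag{4}$$
Moreover,
$$p_\emptyset(T^*)\le\Delta\,\mathrm{OPT}\qquad\text{and}\qquad p_{V^*}(T^*)\le\mathrm{OPT}.\tag{5}$$
The first inequality holds because $k_{T^*}(v)\le\Delta$. For the second, root $T^*$. Only links requiring both endpoints have positive weight, and such a link weighs at most the cost of its lower endpoint.

**Lemma A.1** Fix nonnegative link weights $a$. Put $M(W):=\mathrm{mst}(p_W+a)$ and $g(v\mid W):=M(W)-M(W\cup\{v\})$. Then:

1. $0\le g(v\mid W)\le\Delta c(v)$.
2. $M(W)-M(X)\le\sum_{v\in X}g(v\mid W)$ for all $W,X\subseteq V$.
3. $g(v\mid W')\le g(v\mid W)$ whenever $W\subseteq W'$.

**Proof:** Adding $v$ to $W$ lowers only the weights of links requiring $v$, each by at most $c(v)$. A tree has at most $\Delta$ such links, which proves (1).

Next, observe that $p_{X\cup Y}=\min\{p_X,p_Y\}$. Lemma 3.2, with base weights $p_W+a$ and lowered weights $p_{W\cup\{v\}}+a$ for $v\in X$, bounds $M(W)-M(W\cup X)$ by the sum in (2). Since $M(W\cup X)\le M(X)$, this proves (2).

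For (3), use the same base weights and the two lowered weights $p_{W'}+a$ and $p_{W\cup\{v\}}+a$. Lemma 3.2 gives
$$M(W)-M(W'\cup\{v\})\le M(W)-M(W')+g(v\mid W),$$
which is the claim. □

**Theorem A.2** For $0<\varepsilon\le1$, BSTP can be approximated within $\ln\Delta+2+\varepsilon$ in time $O(\varepsilon^{-1}m\log n\log^2\Delta)$, with arithmetic operations counted at unit cost.

**Proof:** Use Lemma A.1 with $a=0$. Put
$$\eta=\frac{\varepsilon}{1+\lceil\ln\Delta\rceil},\qquad r=\Bigl\lceil\frac{\ln\Delta}{\ln(1+\eta)}\Bigr\rceil,\qquad\tau_i=(1+\eta)^{r-i}.$$
Thus $\tau_0\ge\Delta$ and $\tau_r=1$. Start with $W=\emptyset$. In pass $i=1,\dots,r$, scan all nodes and add $v$ to $W$ whenever $g(v\mid W)>\tau_ic(v)$. At the end, output $W\cup R(T)$ for a minimum weight tree $T$ under $p_W$.

Let $W_i$ be the set after pass $i$, with $W_0=\emptyset$, and let $M_i=M(W_i)$. Every node satisfies $g(v\mid W_i)\le\tau_ic(v)$, by part (1) of the lemma for $i=0$ and by part (3) for $i\ge1$. Part (2) with $X=V^*$ and inequality (5) give $M_i\le(1+\tau_i)\mathrm{OPT}$.

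The nodes added in pass $i$ cost at most $(M_{i-1}-M_i)/\tau_i$. By (4), the output costs at most
$$\begin{aligned}M_r+\sum_{i=1}^r\frac{M_{i-1}-M_i}{\tau_i}&=\frac{M_0}{\tau_1}+\sum_{i=1}^{r-1}M_i\Bigl(\frac1{\tau_{i+1}}-\frac1{\tau_i}\Bigr)\\&\le\Bigl(\frac1{\tau_r}+(1+\eta)+(r-1)\eta\Bigr)\mathrm{OPT}=(2+r\eta)\mathrm{OPT}.\end{aligned}$$
Since $\eta/\ln(1+\eta)\le1+\eta/2$, we have $r\eta\le\ln\Delta+\varepsilon$.

For the running time, store a minimum weight tree in a dynamic tree structure. This supports insertions, deletions, weight changes and path maximum queries in $O(\log n)$ amortized time [14]. When the weight of one link decreases, at most one exchange with the heaviest link on a tree path restores minimality. We evaluate $g(v\mid W)$ by lowering the at most $2\deg(v)$ links that require $v$, and undo these operations if $v$ is rejected. A pass takes $O(m\log n)$ time, and $r=O(\varepsilon^{-1}\log^2\Delta)$. □

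## B The Total Delay Problem

**Theorem B.1** TSTP has a deterministic polynomial time approximation algorithm with performance guarantee $\ln\Delta+\ln(2\log_2\Delta+4)+7$. Its output satisfies the delay bound $D$.

In this section every pair $\ell=(e,U)$ is a link, with delay $d(\ell):=d_{|U|}(e)$. A set $W$ is feasible exactly when some tree has $R(T)\subseteq W$ and $d(T)\le D$. Let $T^*$ be such a tree for $V^*$. Inequalities (4) and (5) and Lemma A.1 hold with the same proofs.

We describe a *trial* for an integer guess $B\ge1$ of OPT. The trial first deletes all links that require a node of cost greater than $B$. The links with $U=\emptyset$ still connect $V$. Put $D':=D+\frac12$ and, for $\mu\ge0$,
$$\varphi_W(\mu):=\mathrm{mst}(p_W+\mu d)-\mu D'.$$
This function is concave and piecewise linear, and $\varphi_W(0)=0$. By Lemma A.1(1),
$$\varphi_\emptyset(\mu)-\Delta c(W)\le\varphi_W(\mu)\le\varphi_\emptyset(\mu).\tag{6}$$
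Every tree has $d(T)>D'$ or $p_\emptyset(T)\ge\mathrm{OPT}\ge1$. In both cases $p_\emptyset(T)+(d(T)-D')/D'\ge0$, so $\varphi_\emptyset(1/D')\ge0$.

The goal is to make $\varphi_W$ small for all $\mu$ simultaneously. It turns out to be enough to control $N:=\lceil2\log_2\Delta\rceil+3$ values of $\mu$.

> **Trial($B$)**
>
> 1. Start with $\lambda=1/D'$ and double $\lambda$ until $\varphi_\emptyset(2\lambda)<0$. Abort if $\lambda$ exceeds $2\Delta B$.
> 2. Put $\mu_i=\lambda/2^i$ and $\Psi(W)=\sum_{i=0}^{N-1}\max\{0,\varphi_W(\mu_i)-B\}$. Abort if $\Psi(\emptyset)>N\Delta B$.
> 3. Start with $W=\emptyset$. While $\Psi(W)>B$, add a node $v$ with $0<c(v)\le B$ and $\Psi(W\cup\{v\})\le(1-c(v)/B)\Psi(W)$. Abort if there is no such node.
> 4. Output $W\cup R(T)$, where $T$ is the tree of Lemma B.4.

Figure 2: One trial of the algorithm for TSTP.

Throughout Step 1 we have $\varphi_\emptyset(\lambda)\ge0$. Steps 1 to 3 take polynomial time, since Step 3 adds each node at most once.

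**Lemma B.2** If $B\ge\mathrm{OPT}$, the trial does not abort.

**Proof:** No link of $T^*$ is deleted, and $d(T^*)\le D$. By (5),
$$\varphi_\emptyset(\mu)\le\Delta B-\mu/2\qquad\text{and}\qquad\varphi_{V^*}(\mu)\le B.$$
The first bound rules out an abort in Steps 1 and 2.

For Step 3, consider a positive term $b=\varphi_W(\mu_i)-B$ of $\Psi(W)$. Lemma A.1(2), with $a=\mu_id$, gives $\sum_{v\in V^*}g(v\mid W)\ge b$. Adding $v$ lowers this term by $\min\{b,g(v\mid W)\}$, and these amounts also sum to at least $b$. Summing over the terms,
$$\sum_{v\in V^*}\bigl(\Psi(W)-\Psi(W\cup\{v\})\bigr)\ge\Psi(W).$$
Nodes of cost zero contribute nothing, and $c(V^*)\le B$. Some node of $V^*$ therefore qualifies in Step 3. □

**Lemma B.3** Let $K:=1+\ln(N\Delta)$. If the trial does not abort, the final set $W$ satisfies $c(W)\le KB$ and $\varphi_W(\mu)\le4B$ for all $\mu\ge0$.

**Proof:** Throughout Step 3 we have $\Psi(W)\le N\Delta B\,e^{-c(W)/B}$. Just before the last addition $\Psi(W)>B$, so $c(W)\le B\ln(N\Delta)$ at that moment. The last node costs at most $B$. This proves the first claim.

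At the end $\Psi(W)\le B$, so $\varphi_W(\mu_i)\le2B$ for every $i$. Concavity and $\varphi_W(0)=0$ imply that $\varphi_W(\mu)/\mu$ is nonincreasing. We distinguish three cases.

*Case 1: $\mu\ge2\lambda$.* By (6), $\varphi_W(2\lambda)<0$. Hence $\varphi_W(\mu)<0$.

*Case 2: $\mu_i\le\mu\le2\mu_i$ for some $i$.* Then $\varphi_W(\mu)\le(\mu/\mu_i)\varphi_W(\mu_i)\le4B$.

*Case 3: $\mu<\mu_{N-1}$.* Write $\mu_{N-1}=(1-\theta)\mu+\theta\lambda$. Then
$$0<\theta\le\mu_{N-1}/\lambda\le1/(4\Delta^2).$$
As $N\le2\log_2\Delta+4\le3\Delta$, we have $K\le4\Delta$. Together with $\varphi_\emptyset(\lambda)\ge0$, inequality (6) gives $\varphi_W(\lambda)\ge-4\Delta^2B$. By concavity,
$$(1-\theta)\varphi_W(\mu)\le\varphi_W(\mu_{N-1})-\theta\varphi_W(\lambda)\le3B.$$
Since $\theta\le1/16$, it follows that $\varphi_W(\mu)\le4B$. □

**Lemma B.4** If the trial does not abort, a tree $T$ with $d(T)\le D$ and $p_W(T)\le6B$ can be found in polynomial time.

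**Proof:** Since $\varphi_W$ is eventually negative, it attains its maximum at a point $\mu^*$ that is zero or a breakpoint. At a breakpoint, two links of different delay have equal weight under $p_W+\mu d$. We can thus find $\mu^*$ among $O(m^2)$ values.

Among the minimum weight trees for $p_W+\mu^*d$, let $T^-$ have the least delay and $T^+$ the greatest. Kruskal's algorithm finds both, with ties broken by delay. The right derivative of $\varphi_W$ at $\mu^*$ is $d(T^-)-D'\le0$. Delays are integers, so $d(T^-)\le D$. If $\mu^*=0$, then $p_W(T^-)=0$ and we take $T=T^-$.

Otherwise the left derivative is $d(T^+)-D'\ge0$, so $d(T^+)>D$. The minimum weight trees are the bases of a matroid. We can therefore pass from $T^+$ to $T^-$ through such trees by single exchanges. Let $T$ be the first tree with $d(T)\le D$, and let $T'$ be its predecessor. Then $d(T')>D'$, and Lemma B.3 gives
$$p_W(T')=\varphi_W(\mu^*)-\mu^*\bigl(d(T')-D'\bigr)\le4B.$$
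The exchange adds one link, whose $p_W$-weight is at most $2B$. □

To prove Theorem B.1, run a binary search over the integers from $0$ to $c(V)$, counting $B=0$ as an abort. By Lemma B.2, the trial for $c(V)$ does not abort. The search therefore finds a value $B$ whose trial does not abort, while the trial for $B-1$ does. By the same lemma $B-1<\mathrm{OPT}$, and so $B\le\mathrm{OPT}$.

The output of the trial for $B$ is feasible by Lemma B.4. By (4) and Lemmas B.3 and B.4, its cost is at most
$$(K+6)B\le\bigl(\ln\Delta+\ln(2\log_2\Delta+4)+7\bigr)\mathrm{OPT}.\qquad\square$$
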